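\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{{\bf dom}}
\newcommand{\prox}{{\bf prox}}
\newcommand{\dist}{{\rm dist}}

\begin{document}
\title{On linear convergence of proximal subgradient splitting:\\ a Hausdorff dimension criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine when the sum of two nonsmooth convex functions can be minimized at a linear rate in a separable Hilbert space. The first function, $f$, is $L$-Lipschitz and is known through its values and subgradients. The second, $g$, is any given proper lower semicontinuous convex function with bounded domain. Let $D(L)$ be the Hausdorff dimension of the set of points at which $g$ has a subgradient of norm at most $L$. As $\eps\to0$, the worst-case number of subgradients needed for accuracy $\eps$ lies between absolute multiples of $D(L/2)\log(1/\eps)$ and $(1+D(2L))\log(1/\eps)$. Thus a linear rate is possible for every $L$ if and only if $D(L)$ is always finite. We also present a variable metric splitting method that treats $g$ as a black box and uses one subgradient and one proximal point per iteration. If $D(2L)$ is finite, it converges linearly when the optimal value is known, and a variant needs $\mathcal O(\log^2(1/\eps))$ iterations when it is not. As an application, total variation regularization on a ball of $\ell_2(\ZZ^d)$ allows a linear rate for every $L$ exactly when $d\ge3$.

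\bigskip
\noindent{\bf Keywords:} Nonsmooth convex optimization; Proximal subgradient splitting; Variable metric; Linear convergence; Oracle complexity; Hausdorff dimension.

\medskip
\noindent{\bf Mathematical Subject Classification (2010):} 65K05, 90C25, 90C60, 28A78.
\end{abstract}

\section{Introduction}
This paper concerns the speed at which one can solve
\begin{equation}\label{prob}
\min\; F(x):=f(x)+g(x)\quad\mbox{s.t.}\quad x\in\HH,
\end{equation}
where $\HH$ is a separable real Hilbert space and $f$, $g$ are nonsmooth convex functions. We assume that $f$ is $L$-Lipschitz and that $g$ is proper and lower semicontinuous, with a bounded domain. Typically $f$ is a loss, available only through its values and subgradients, while $g$ is a constraint or a regularizer restricted to a ball.

Bello Cruz \cite{BC} studied the proximal subgradient splitting iteration
\begin{equation}\label{pss}
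x^{k+1}=\prox_{\alpha_kg}(x^k-\alpha_ku^k),\qquad u^k\in\partial f(x^k).
\end{equation}
Under boundedness assumptions on the subgradients, he proved weak convergence and an error bound $\mathcal O(k^{-1/2})$. He named the slow rate as the main drawback of such iterations and proposed looking for fast and variable metric versions. The bound cannot be improved for all $g$ at once, since it is optimal for the indicator function of an infinite-dimensional ball \cite{NY}. In an application, however, $g$ is fixed. We therefore ask for which $g$ a linear rate is possible, and whether the two operations in \eqref{pss} are enough to obtain it.

Two classical situations allow a linear rate for nonsmooth problems. If the domain has finite dimension $d$, cutting-plane methods need $\mathcal O(d\log(1/\eps))$ subgradients, which is optimal \cite{NY,BGP}. If the minimum is sharp, suitable subgradient methods converge linearly in any dimension \cite{Polyak,Goffin}. Other results assume more about the objective. Bredies and Lorenz \cite{BL} proved linear convergence of soft thresholding in $\ell_2$ for a quadratic loss, under an injectivity or strict sparsity condition. Davis and Jiang \cite{DJ} obtained a local, nearly linear rate under quadratic growth and a smooth substructure. Recently, Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} showed that the geometry of a fixed constraint can help against every Euclidean-Lipschitz loss: on the $\ell_1$ ball the optimal error is $1/k$ up to logarithms. An efficient method with this rate is given in \cite{MG}.

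Our answer is expressed through the {\em set of candidate solutions} and its Hausdorff dimension,
\begin{equation}\label{sigma}
\Sigma(L):=\{x\in\HH:\ \|w\|\le L\mbox{ for some }w\in\partial g(x)\},\qquad D(L):=\dim_H\Sigma(L).
\end{equation}
A point belongs to $\Sigma(L)$ exactly when it solves \eqref{prob} for some $L$-Lipschitz convex $f$. This set is in general neither convex nor compact, and it may span $\HH$ even when $D(L)$ is finite. Let $N(L,\eps)$ be the number of calls to $f$ that the best deterministic method needs for accuracy $\eps$, in the worst case over $f$, when $g$ is completely known. We prove in Theorem~\ref{main} that
\[
\frac{D(L/2)}{9}\le\liminf_{\eps\to0}\frac{N(L,\eps)}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{N(L,\eps)}{\log(1/\eps)}\le C\,(1+D(2L)),
\]
where $C$ is an absolute constant. The lower bound also holds for randomized methods that know the optimal value. Thus the classical complexity $d\log(1/\eps)$ extends to every $g$ with bounded domain, once $d$ is replaced by the dimension of the set of candidate solutions.

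The method behind this upper bound uses complete knowledge of $g$. Our second result removes that requirement. We give an explicit variable metric method that evaluates one proximal point of $g$, one subgradient of $f$ and one value of $F$ per iteration. If $D(2L)<\infty$ and the optimal value is known, as for the Polyak stepsizes of \cite{BC}, it needs $\mathcal O((1+D(2L))^3\log(1/\eps))$ iterations (Theorem~\ref{linear}). Without the optimal value we obtain the same bound with the logarithm squared (Corollary~\ref{unknown}). No smoothness, growth condition or nondegeneracy is assumed.

The paper is arranged as follows. The next subsection fixes the assumptions and notation. Section~\ref{s:dim} relates $D(L)$ to the shape of level sets. Section~\ref{s:method} presents the splitting method, and Section~\ref{s:opt} contains the optimal complexity bounds and examples. We close with some remarks in Section~\ref{s:final}.

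\subsection{Assumptions and Preliminaries}
We use the standard notation of convex analysis \cite{BaCo}. In particular, $\prox_{\alpha g}(z)$ is the minimizer $p$ of $\alpha g+\frac12\|\cdot-z\|^2$, and $(z-p)/\alpha\in\partial g(p)$. We write $\BB[x;r]$ for a closed ball, ${\bf P}_K$ for the projection onto a closed convex set $K$, and $y\otimes y$ for the operator $x\mapsto\la y,x\ra y$. Logarithms are natural unless a base is shown, and $\log_+:=\max\{0,\log\}$. The letter $C$ denotes absolute constants. The following assumptions are in force throughout.

\medskip
\noindent\;{\bf A1.} $f:\HH\to\RR$ is convex and $L$-Lipschitz, with $L>0$.

\noindent\;{\bf A2.} $g$ is proper, lower semicontinuous and convex, and $\dom(g)$ has diameter at most $R$, where $0<R<\infty$.
\medskip

The solution set $S_*$ is then nonempty, and we denote the optimal value by $s_*$. An {\em $\eps$-solution} is a point $x$ with $F(x)\le s_*+\eps$. A call to $f$ at $x$ returns $f(x)$ and some $u\in\partial f(x)$, and a method must succeed whichever subgradients are returned. For $u\in\HH$ and $\delta\ge0$ we put
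\[
g_u:=g+\la u,\cdot\ra-\min_{\HH}\,(g+\la u,\cdot\ra),\qquad M(u,\delta):=\{x:g_u(x)\le\delta\}.
\]
Thus $\Sigma(L)=\bigcup_{\|u\|\le L}M(u,0)$. If $x_*\in S_*$, the sum rule gives $u_*\in\partial f(x_*)$ with $x_*\in M(u_*,0)$. Then $F-s_*\ge g_{u_*}$, so that
\begin{equation}\label{level}
\{x:F(x)\le s_*+\delta\}\subseteq M(u_*,\delta),\qquad\|u_*\|\le L.
\end{equation}

\begin{definition}
A set is {\em $(n,r)$-thin} if there is an affine subspace of dimension at most $n$ that is within distance $r$ of each of its points.
\end{definition}

Recall that Hausdorff dimension does not increase under Lipschitz maps, that the dimension of a countable union is the supremum of the dimensions, and that a subset of $\RR^k$ of positive outer measure has dimension $k$. We also use the theorems of Pr\'ekopa \cite{Prekopa} and Alexandrov \cite{EG} in the following form.

\begin{fact}\label{facts}
{\bf(a)} Marginals of log-concave functions of finitely many variables are log-concave.

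\noindent{\bf(b)} Let $\omega$ be convex and finite on an open ball of $\RR^m$. For almost every $y$ in the ball there are $w\in\partial\omega(y)$ and $B>0$ such that $\omega(y+z)\le\omega(y)+\la w,z\ra+B\|z\|^2$ for all small $z$.
\end{fact}

\section{The Set of Candidate Solutions}\label{s:dim}
Hausdorff dimension is a qualitative notion, and it gives no bound on the covering numbers of a general set. We show here that, for $\Sigma(L)$, convexity turns it into an estimate that holds uniformly at all scales.

\begin{lemma}\label{simplex}
Let $m\ge1$ and $h>0$, let $A$ be a bounded set that is not $(m-1,h)$-thin, and let $p_0\in A$. Then there are $p_1,\dots,p_m\in A$ and vectors $q_1,\dots,q_m$ in the span of the $p_i-p_0$ such that $\|q_i\|\le2/h$, $\la q_i,p_i-p_0\ra=1$, and $\la q_i,p_j-p_0\ra=0$ for $j\ne i$.
\end{lemma}
\begin{proof}
The supremum of the volumes of the parallelepipeds spanned by $p_1-p_0,\dots,p_m-p_0$, with $p_i\in A$, is finite and positive. Choose points attaining at least half of it. Let $h_i$ be the distance from $p_i$ to the affine hull of the other $m$ points. Some point of $A$ is farther than $h$ from this hull, and substituting it for $p_i$ multiplies the volume by more than $h/h_i$. Hence $h_i\ge h/2$. The basis dual to $(p_i-p_0)_i$ satisfies $\|q_i\|=1/h_i$.
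\end{proof}

\begin{theorem}\label{geom}
{\bf(a)} Let $0<\eta\le1$ and suppose that $D:=D((1+\eta)L)$ is finite. For every integer $n\ge4096(2D+1)/\eta^2$, every $\|u\|\le L$ and every $\delta>0$, the set $M(u,\delta)$ is $(n,\sqrt n\,\delta/L)$-thin.

\noindent{\bf(b)} Let $k\ge0$ be an integer and let $A>0$. If $M(u,\delta)$ is $(k,A\delta)$-thin for all $\|u\|\le L$ and $\delta>0$, then $D(L)\le k$.
\end{theorem}
\begin{proof}
{\bf(a)} Dividing $g$ by $L$, we may take $L=1$. Put $m:=\lfloor2D\rfloor+1\le n$ and $h:=\sqrt n\,\delta$, and suppose that $M(u,\delta)$ is not $(n,h)$-thin. Apply Lemma~\ref{simplex} with $p_0\in M(u,0)$, and define $T:\RR^m\to\HH$ by $Tt:=\sum_it_iq_i$.

The squared singular values of $T$ add up to at most $4m/h^2$, so at most $m/4$ singular values exceed $4/h$. Hence there is a subspace $V\subseteq\RR^m$ with $\dim V\ge3m/4$ on which $\|Tt\|\le4\|t\|/h$. Let $\sigma$ be the support function of
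\[
Q:=\{t\in V:\|t\|_\infty\le16\delta\}.
\]
For $t\in Q$ we have $\|Tt\|\le64\sqrt{m/n}\le\eta$.

Fix $y\in[\frac1{4m},\frac1{2m}]^m$, let $x$ minimize $g_u(x)+\sigma(y-T^*(x-p_0))$, and write $e:=y-T^*(x-p_0)$. By the optimality condition, some $t\in Q$ maximizes $\la\cdot,e\ra$ over $Q$ and satisfies $Tt\in\partial g_u(x)$. In particular,
\[
x\in M(u-Tt,0)\subseteq\Sigma(1+\eta).
\]
Moreover, for every $x'\in\HH$,
\[
g_u(x')+\la t,y-T^*(x'-p_0)\ra\ge g_u(x)+\la t,e\ra\ge0 .
\]
The choice $x'=p_0$ gives $\la t,y\ra\ge0$, and the choice $x'=p_i$ gives $t_i\le\delta+\la t,y\ra$. Multiply the latter inequality by $y_i$ and sum over $i$. Since $\sum_iy_i\le1/2$, we get $\la t,y\ra\le\delta$, and therefore $t_i\le2\delta$ for all $i$. Writing $t_i^\pm$ for the positive and negative parts, we obtain
\[
\frac1{4m}\sum_it_i^-\le\sum_it_i^-y_i\le\sum_it_i^+y_i\le\delta .
\]
Thus $I:=\{i:|t_i|=16\delta\}$ has at most $m/4$ elements, and the subspace
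\[
V_I:=\{t'\in V:t'_i=0\mbox{ for }i\in I\}
\]
has dimension at least $m/2$. We can move $t$ slightly along any direction of $V_I$ without leaving $Q$, so $e\perp V_I$. It follows that
\[
{\bf P}_{V_I}(y)\in Z_I:={\bf P}_{V_I}T^*\bigl(\Sigma(1+\eta)-p_0\bigr).
\]
Every $y$ in the cube satisfies such an inclusion, with one of finitely many sets $I$. Since the cube has positive measure, one of these sets $Z_I$ has positive outer measure in $V_I$. But $Z_I$ is a Lipschitz image of $\Sigma(1+\eta)$. Hence $D\ge m/2>D$, a contradiction.

{\bf(b)} Fix $\vartheta\in(0,1/4)$. By separability, $\BB[0;L]$ is a countable union of sets $U$ of diameter at most $\vartheta/A$. Let $X$ be a nonempty subset of $\Sigma_U:=\bigcup_{u\in U}M(u,0)$ with diameter at most $r$. Fix $x\in X$ and $u\in U$ with $x\in M(u,0)$. If $x'\in X\cap M(u',0)$ with $u'\in U$, then
\[
g_u(x')=g(x')-g(x)+\la u,x'-x\ra\le\la u-u',x'-x\ra\le\vartheta r/A .
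\]
So $X$ is $(k,\vartheta r)$-thin. Its projection onto the corresponding subspace is covered by at most $(3/\vartheta)^k$ balls of radius $\vartheta r$. Hence $X$ splits into at most $(3/\vartheta)^k$ sets of diameter at most $4\vartheta r$. Iterating from $X=\Sigma_U$ gives
\[
\dim_H\Sigma_U\le k\,\frac{\log(3/\vartheta)}{\log(1/(4\vartheta))}.
\]
The same bound holds for the countable union $\Sigma(L)$. Now let $\vartheta\to0$.
\end{proof}

Item {\bf(b)} is in the spirit of the classical estimates for singular sets of convex functions \cite{Zajicek,AAC}. Item {\bf(a)} goes in the opposite direction, and it is the source of all our upper bounds.

\section{The Variable Metric Splitting Method}\label{s:method}
Theorem~\ref{geom}(a) and \eqref{level} show that, when $D(2L)<\infty$, the level sets of $F$ are long in only a few directions. These directions are unknown and may change with the level. The method below learns them from its own iterates. We state it for $L=1$; in general it is applied to $f/L$ and $g/L$.

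\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Variable Metric Splitting Method (VMS Method)}

\smallskip
{\bf Initialization Step.} Take $x^0\in\dom(g)$, a target value $s<F(x^0)$ and an integer $n\ge1$. Set $\theta=1/(700n)$, $\Lambda=2/\theta$, $\delta_0=F(x^0)-s$, $G_0=0$ and $X_0=\HH$.

\smallskip
{\bf Iterative Step.} Set $\alpha_k=\delta_k/8$, $H_k=\alpha_k^2\,{\rm Id}+G_k$ and $\|x\|_k=\la x,H_k^{-1}x\ra^{1/2}$. Let $\pi^k$ be the projection of $x^k$ onto $X_k$ in the norm $\|\cdot\|_k$. Put $r_k=\|\pi^k-x^k\|_k$ and $t_k=\min\{1/2,\Lambda/r_k\}$, with $\Lambda/0=+\infty$. Compute
\begin{gather*}
z^k=x^k+t_k(\pi^k-x^k),\qquad p^k=\prox_{\alpha_kg}(z^k),\qquad u^k\in\partial f(p^k),\\
v^k=u^k+(z^k-p^k)/\alpha_k,\qquad\ell_k(x)=F(p^k)+\la v^k,x-p^k\ra .
\end{gather*}
Unless the method stops, it performs one of three updates. Any of $x^k,\delta_k,G_k,X_k$ that is not mentioned is kept.

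\smallskip
{\em Null step.} If $\ell_k(z^k)\ge s+(1-t_k)\delta_k+\alpha_k\|v^k\|$, let $\hat\pi$ be the projection of $x^k$ onto $X_k\cap\{\ell_k\le s\}$ in the norm $\|\cdot\|_k$, and set
\[X_{k+1}=\{x:\la x^k-\hat\pi,H_k^{-1}(x-\hat\pi)\ra\le0\}.\]

{\em Descent step.} Otherwise, if $t_k=1/2$, set
\[x^{k+1}=(x^k+p^k)/2,\qquad G_{k+1}=G_k/4,\qquad\delta_{k+1}=13\delta_k/16 .\]

{\em Dilation step.} Otherwise, with $y=p^k-x^k$, set
\[x^{k+1}=x^k+\theta y,\qquad G_{k+1}=(1-2\theta)^2G_k+\theta^2y\otimes y,\qquad\delta_{k+1}=(1+\theta/4)\delta_k .\]

{\bf Stop Criteria.} Stop if $F(p^k)\le s$, or if the intersection in a null step is empty.
\end{minipage}}\end{center}

Since $v^k\in\partial F(p^k)$, we have $\ell_k\le F$. The function $f$ is evaluated only on $\dom(g)$, and the proximal step uses the original norm.

\begin{remark}
The operator $H_k^{-1}$ is never needed in computations. Each $X_k$ is $\HH$ or a half-space, and the projection onto $\{\la a,\cdot\ra\le\beta\}$ is a step along $H_ka$. The projection $\hat\pi$ is found from a problem in two multipliers, which also give the normal of $X_{k+1}$. As $G_k$ has at most $k$ rank-one terms, iteration $k$ takes $\mathcal O(k+1)$ vector operations.

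The method combines several known devices. Projection onto aggregated cuts comes from level methods \cite{LNN}. Testing a point between an inner and an outer point is the in-out separation of \cite{BN}. The change of metric is related to space dilation \cite{Shor} and to ellipsoidal rounding \cite{GLS}. Here the dilation follows differences of iterates, which allows an analysis that does not involve $\dim\HH$.
\end{remark}

In the next four lemmas we assume that $L=1$ and $s\ge s_*$, and we consider iterations at which the method does not stop.

\begin{lemma}\label{invariant}
For every $k$ we have $S_*\subseteq X_k$, and there are finitely many vectors $y^i$ such that
\begin{equation}\label{zono}
G_k=\sum_iy^i\otimes y^i,\qquad F\Bigl(x^k+\sum_i\sigma_iy^i\Bigr)\le s+\delta_k\quad\mbox{for all }\sigma_i\in[-1,1].
\end{equation}
Moreover, at a descent or dilation step,
\begin{equation}\label{nonnull}
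F(p^k)\le s+(9/8-t_k)\delta_k,\qquad\|p^k-z^k\|_k\le5 .
\end{equation}
\end{lemma}
\begin{proof}
We have $S_*\subseteq\{\ell_k\le s\}$, and a null step gives $X_{k+1}\supseteq X_k\cap\{\ell_k\le s\}$. This proves the first claim. In particular, the intersection is never empty.

Since $z^k-p^k=\alpha_k(v^k-u^k)$ and $\|u^k\|\le1$,
\[
\ell_k(z^k)-\alpha_k\|v^k\|\ge F(p^k)+\alpha_k(\|v^k\|^2-2\|v^k\|).
\]
If the step is not null, it follows that
\[
F(p^k)-s+\alpha_k(\|v^k\|-1)^2<(1-t_k)\delta_k+\alpha_k .
\]
This yields the first part of \eqref{nonnull}. As $F(p^k)>s$ and $\delta_k=8\alpha_k$, it also yields $\|v^k\|\le4$. Hence $\|p^k-z^k\|_k\le\|p^k-z^k\|/\alpha_k=\|v^k-u^k\|\le5$.

We prove \eqref{zono} by induction, starting with the empty family. At a descent step, use the vectors $y^i/2$. Each new point in \eqref{zono} is the midpoint of an old one and $p^k$, so there $F-s\le\frac12\delta_k+\frac5{16}\delta_k=\delta_{k+1}$. At a dilation step, use the vectors $(1-2\theta)y^i$ together with $\theta y$. The new points are
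\[
(1-2\theta)\Bigl(x^k+\sum_i\sigma_iy^i\Bigr)+2\theta\Bigl(x^k+\frac{1+\sigma}2\,y\Bigr),\qquad\sigma\in[-1,1].
\]
The last bracket lies on the segment $[x^k,p^k]$. Hence $F-s\le(1-2\theta)\delta_k+\frac94\theta\delta_k=\delta_{k+1}$ at these points.
\end{proof}

We measure progress with the two quantities
\[
\xi_k:=1+\frac{r_k^2}{4\Lambda^2},\qquad\Psi_k:=\log\det({\rm Id}+G_k/\alpha_k^2).
\]
At a dilation step $\|z^k-x^k\|_k=\Lambda$, so \eqref{nonnull} gives
\begin{equation}\label{ylength}
1.99\le\theta\|y\|_k\le2.01 .
\end{equation}

\begin{lemma}\label{xi}
At a null step $\xi_{k+1}\ge(1+\frac1{8\Lambda^2})\xi_k$. At any other step $\xi_{k+1}\ge\xi_k/18$.
\end{lemma}
\begin{proof}
Consider a null step. By \eqref{zono} and $\ell_k\le F$,
\[
\ell_k(x^k)+\la v^k,G_kv^k\ra^{1/2}\le\ell_k(x^k)+\sum_i|\la v^k,y^i\ra|\le s+\delta_k .
\]
Combining this with the test that defines a null step, we get
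\begin{align*}
t_k(\ell_k(\pi^k)-s)&=\ell_k(z^k)-s-(1-t_k)(\ell_k(x^k)-s)\\
&\ge\alpha_k\|v^k\|+(1-t_k)\la v^k,G_kv^k\ra^{1/2}\ge\tfrac12\la v^k,H_kv^k\ra^{1/2}.
\end{align*}
Here $v^k\ne0$, because $F(p^k)>s\ge s_*$. Since $\ell_k(\hat\pi)\le s$, we deduce that
\[
\|\hat\pi-\pi^k\|_k\ge\frac1{2t_k}=\max\Bigl\{1,\frac{r_k}{2\Lambda}\Bigr\}.
\]
Now $\pi^{k+1}=\hat\pi\in X_k$, and the projection inequality gives
\[
r_{k+1}^2\ge r_k^2+\|\hat\pi-\pi^k\|_k^2\ge r_k^2+\xi_k/2 .
\]
This is the first claim.

At a descent step, $H_{k+1}\preceq H_k$ and $\|x^{k+1}-x^k\|_k\le(\Lambda+5)/2$. At a dilation step, \eqref{ylength} and $y\otimes y\preceq\|y\|_k^2H_k$ give $H_{k+1}\preceq9H_k$ and $\|x^{k+1}-x^k\|_k\le2.01$. In both cases $X_{k+1}=X_k$, so $r_k\le\Lambda+3r_{k+1}$. Therefore $\xi_k\le18\xi_{k+1}$.
\end{proof}

\begin{lemma}\label{psi}
Suppose that $\{F\le s+\delta_k\}$ is $(n,\sqrt n\,\delta_k)$-thin. Then
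\[
0\le\Psi_k\le n\log(1+16R^2/\delta_k^2)+64n .
\]
Moreover, $\Psi_{k+1}\ge\Psi_k-130n$ at a descent step and $\Psi_{k+1}\ge\Psi_k+1$ at a dilation step.
\end{lemma}
\begin{proof}
Let $Y$ be the affine subspace given by thinness, and let $P$ be the projection onto the orthogonal complement of $Y-Y$. Average the squared distance from $x^k+\sum_i\sigma_iy^i$ to $Y$ over all $\sigma_i=\pm1$. This gives
\[
\sum_i\|Py^i\|^2\le n\delta_k^2=64n\alpha_k^2 .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G_k/\alpha_k^2$. Their sum is at most $\mu_1+\dots+\mu_n+\sum_i\|Py^i\|^2/\alpha_k^2$, so $\sum_{j>n}\mu_j\le64n$. The points in \eqref{zono} lie in $\dom(g)$, so $\sum_i|\la e,y^i\ra|\le R/2$ for every unit vector $e$. Hence $\mu_1\le16R^2/\delta_k^2$, and the bound on $\Psi_k$ follows.

For $0<q\le1$ we also obtain
\begin{equation}\label{shrink}
\Psi_k-\log\det({\rm Id}+qG_k/\alpha_k^2)=\sum_j\log\frac{1+\mu_j}{1+q\mu_j}\le\Bigl(\frac1q-1\Bigr)\sum_j\frac{\mu_j}{1+\mu_j}\le65n\Bigl(\frac1q-1\Bigr).
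\end{equation}
A descent step multiplies $G_k/\alpha_k^2$ by $q=64/169$, so it lowers $\Psi_k$ by less than $130n$.

A dilation step first multiplies $G_k/\alpha_k^2$ by $q=(1-2\theta)^2/(1+\theta/4)^2$. Here $1/q-1\le5\theta$, and the loss in \eqref{shrink} is at most $325n\theta<1/2$. The step then adds $b\otimes b$, where $b=\theta y/\alpha_{k+1}$. By \eqref{ylength}, this multiplies the determinant by
\[
1+\la b,({\rm Id}+qG_k/\alpha_k^2)^{-1}b\ra\ge1+\frac{\theta^2\|y\|_k^2}{(1+\theta/4)^2}\ge4.9>e^{3/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{count}
There is an absolute constant $C_0$ with the following property. Suppose that $k$ iterations have been completed and that $\{F\le s+\delta_i\}$ is $(n,\sqrt n\,\delta_i)$-thin for $i=0,\dots,k$. Then
\[
k\le C_0n^3J,\qquad J:=1+\log_+\bigl(\max\{R,\delta_0\}/\delta_k\bigr).
\]
\end{lemma}
\begin{proof}
Let $k_0$, $k_1$ and $k_2$ be the numbers of null, descent and dilation steps. Null steps do not change $\Psi$, and $\Psi_0=0$. Lemma~\ref{psi} therefore gives
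\[
k_2-130nk_1\le\Psi_k\le67nJ .
\]
The updates of $\delta$ and the inequality $\log(16/13)>1/5$ give
\[
\frac{k_1}5\le\log\frac{\delta_0}{\delta_k}+\frac{\theta k_2}4\le J+\frac{130k_1+67J}{2800}.
\]
Hence $k_1\le7J$ and $k_2\le977nJ$.

Since $S_*\subseteq X_k$ and $x^k\in\dom(g)$, we have $r_k\le R/\alpha_k$, and so $\log\xi_k\le2J$. As $\xi_0=1$, Lemma~\ref{xi} yields
\[
k_0\log\Bigl(1+\frac1{8\Lambda^2}\Bigr)\le2J+(k_1+k_2)\log18 .
\]
Finally, $\Lambda=1400n$, so $k_0\le Cn^3J$.
\end{proof}

\subsection{Known optimal value}
We return to a general $L$ and consider the following condition.

\medskip
\noindent\;{\bf T($n$).} For every $\delta>0$, the set $\{F\le s_*+\delta\}$ is $(n,\sqrt n\,\delta/L)$-thin.

\begin{theorem}\label{linear}
Assume {\bf A1}, {\bf A2} and {\bf T($n$)}, and run {\bf VMS Method} on $F/L$ with parameter $n$ and target $s_*/L$. Then either it stops at a solution, or
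\[
F(x^k)-s_*\le\max\{LR,\,F(x^0)-s_*\}\,\exp\Bigl(1-\frac k{C_0n^3}\Bigr)\qquad\mbox{for all }k>C_0n^3 .
\]
Condition {\bf T($n$)} holds in each of the following cases:

\noindent{\bf(a)} $D(2L)<\infty$ and $n\ge4096(2D(2L)+1)$. In this case it holds for every $f$ satisfying {\bf A1}.

\noindent{\bf(b)} $F-s_*\ge\mu\,\dist(\cdot,Y)$ for some $\mu>0$ and some affine subspace $Y$, and $n\ge\max\{\dim Y,L^2/\mu^2\}$.
\end{theorem}
\begin{proof}
Take $L=1$. By \eqref{zono}, $F(x^k)-s_*\le\delta_k$, and Lemma~\ref{count} gives the estimate. Item {\bf(a)} follows from \eqref{level} and Theorem~\ref{geom}(a) with $\eta=1$. Item {\bf(b)} is immediate.
\end{proof}

Item {\bf(b)} includes both a sharp minimum, where $Y$ is a point, and a finite-dimensional domain. The method does not need to know $Y$, and no growth is required along $Y$.

\begin{remark}
Knowledge of $n$ can be avoided. Run copies of the method with parameters $2^i$, $i\ge1$, and give the $j$th overall iteration to copy $i$ when $2^{i-1}$ is the largest power of two dividing $j$. A copy with $n\le2^i\le2n$ receives at least $k/(2n)-1$ of the first $k$ iterations. The best value then converges linearly, with $n^4$ in place of $n^3$. So one method, given only $L$, $s_*$ and $x^0$, converges linearly on every problem with $D(2L)<\infty$.
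\end{remark}

\subsection{Unknown optimal value}
\begin{corollary}\label{unknown}
Assume {\bf A1}, {\bf A2} and {\bf T($n$)}. Suppose that $L$, $R$, $n$ and a point of $\dom(g)$ are given, but $s_*$ is not. For $0<\eps\le LR/2$, an $\eps$-solution can be found with at most $Cn^3\log^2(LR/\eps)$ calls to $f$, proximal points of $g$ and values of $g$.
\end{corollary}
\begin{proof}
Take $L=1$, and let $\hat x=\prox_{Rg}(x)$, where $x$ is the given point. Then $F$ has a subgradient of norm at most $2$ at $\hat x$, so $V:=F(\hat x)-2R\le s_*$. We maintain $\hat x$ and a lower bound $V\le s_*$, and we write $\Gamma:=F(\hat x)-V\le2R$.

Run {\bf VMS Method} from $\hat x$ with target $s=V+\Gamma/2$ and parameter $9n$. Suppose that $s\ge s_*$. For $\delta\ge\Gamma/4$ we have $s+\delta\le s_*+3\delta$, so $\{F\le s+\delta\}$ is $(9n,\sqrt{9n}\,\delta)$-thin. By Lemma~\ref{count}, the run finds a point with $F\le s+\Gamma/4$ within
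\[
1+C_0(9n)^3\bigl(1+\log(4R/\Gamma)\bigr)
\]
iterations. Whatever the value of $s$, we allow the run this many iterations. If it finds such a point, we make it the new $\hat x$. If it does not, then $s<s_*$, and we replace $V$ by $s$. In both cases $\Gamma$ shrinks by a factor of $3/4$ or better. Repeat until $\Gamma\le\eps$.
\end{proof}

\section{The Optimal Complexity}\label{s:opt}
In this section $g$ is completely known and only calls to $f$ are counted. Recall that $N(L,\eps)$ is the least number of calls with which a deterministic method returns an $\eps$-solution for every $f$ satisfying {\bf A1}. The method is not given $s_*$.

\begin{theorem}\label{main}
Let $g$ satisfy {\bf A2}, and let $L>0$.

\noindent{\bf(a)} For $0<\eta\le1$ and $0<\eps\le LR/2$,
\[
N(L,\eps)\le\frac C{\eta^2}\,\bigl(1+D((1+\eta)L)\bigr)\log\frac{LR}\eps .
\]

\noindent{\bf(b)} For $0<L'<L$,
\[
\liminf_{\eps\to0}\frac{N(L,\eps)}{\log(1/\eps)}\ge\frac{D(L')}9 .
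\]
This bound also holds for randomized methods that are given $s_*$ and succeed with probability at least $2/3$.

\noindent{\bf(c)} $N(L,\eps)=\mathcal O(\log(1/\eps))$ for every $L$ if and only if $D(L)<\infty$ for every $L$.
\end{theorem}

Item {\bf(c)} follows from the other two items, which we prove in turn.

\subsection{Upper bound}
Let $K$ be a bounded closed convex subset of a Hilbert space, let $Y$ be an affine subspace of dimension at most $n$, and let $\tau>0$. Define
\[
W(K):=(\pi\tau^2)^{-\dim Y/2}\int_Ye^{-\dist(y,K)^2/\tau^2}\,dy .
\]
If $Y$ is a point, the integral means evaluation at that point. For $K\ne\emptyset$, let $b(K)\in K$ be the mean of ${\bf P}_K(y)$ under the probability density on $Y$ proportional to the integrand.

When $Y$ is the whole space, $W$ is a rescaled Wills functional \cite{Hadwiger}. Related potentials and Steiner points are used in \cite{LPS,MG}. The next lemma is an analogue of Gr\"unbaum's inequality \cite{Grunbaum}.

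\begin{lemma}\label{cut}
Let $K\neq\emptyset$, let $\|e\|=1$, and put $K':=\{z\in K:\la e,z-b(K)\ra\le-3\tau\}$. Then $W(K')\le\frac34W(K)$.
\end{lemma}
\begin{proof}
Equip the convex set $\Omega:=\{(y,a)\in Y\times\RR:\dist(y,K)^2\le\tau^2a\}$ with the probability density proportional to $e^{-a}$. Then $y$ has the density that defines $b(K)$, and $\zeta:=a-\dist(y,K)^2/\tau^2$ is a standard exponential variable. Put $K(y,a):=K\cap\BB[y;\tau\sqrt a]$. Integrating over $a$ shows that
\[
W(K')/W(K)=\mathbb P\bigl(K(y,a)\cap K'\ne\emptyset\bigr).
\]
By the projection inequality, $K(y,a)\subseteq\BB[{\bf P}_K(y);\tau\sqrt\zeta]$.

Let $T(y,a):=\max\{\la e,z-b(K)\ra:z\in K(y,a)\}$. This function is bounded. It is concave on $\Omega$, because the constraint $\|z-y\|^2\le\tau^2a$ is jointly convex. Also $\mathbb ET\ge0$, because ${\bf P}_K(y)\in K(y,a)$.

By Fact~\ref{facts}(a), $S(t):=\mathbb P(T\ge t)$ is log-concave. Since $\mathbb P(S(T)\le q)\le q$ for $q\in[0,1]$, Jensen's inequality gives
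\[
\log S(0)\ge\log S(\mathbb ET)\ge\mathbb E\log S(T)\ge-1 .
\]
If $T\ge0$ and $\zeta<9/4$, then $K(y,a)$ has diameter less than $3\tau$ and misses $K'$. This event has probability at least $\exp(-1)-\exp(-9/4)>1/4$.
\end{proof}

Let $\mathcal N(K,r)$ be the least number of closed balls of radius $r$ that cover $K$.

\begin{lemma}\label{cover}
If $K$ is nonempty and lies within distance $54\sqrt n\,\tau$ of $Y$, then
\[
\log\mathcal N(K,56\sqrt n\,\tau)-Cn\le\log W(K)\le\log\mathcal N(K,224\sqrt n\,\tau)+Cn .
\]
\end{lemma}
\begin{proof}
For $y\in Y$ we have $\dist(y,\BB[z;r])^2\ge\frac12\|y-{\bf P}_Y(z)\|^2-r^2$. Hence $W(K)\le\mathcal N(K,r)\,2^{n/2}e^{r^2/\tau^2}$, which gives the upper bound.

For the lower bound, take a maximal family of points $y^i\in{\bf P}_Y(K)$ at mutual distances greater than $2\sqrt n\,\tau$. The balls $\BB[y^i;56\sqrt n\,\tau]$ cover $K$. On $Y$ we have $\dist(y,K)^2\le\|y-y^i\|^2+54^2n\tau^2$. The Gaussian density proportional to $e^{-\|y-y^i\|^2/\tau^2}$ on $Y$ has second moment at most $n\tau^2/2$ about $y^i$. By Markov's inequality, each of the disjoint sets $Y\cap\BB[y^i;\sqrt n\,\tau]$ therefore contributes at least $\frac12e^{-54^2n}$ to $W(K)$.
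\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take $L=1$, suppose that $D(1+\eta)$ is finite, and let $n$ be the least integer allowed in Theorem~\ref{geom}(a). Start at a minimizer $x^0$ of $g$. After calls at $x^0,\dots,x^k$, which return subgradients $u^0,\dots,u^k$, define
\[
f_k:=\max_{i\le k}\bigl(f(x^i)+\la u^i,\cdot-x^i\ra\bigr),\qquad U_k:=\min_{i\le k}F(x^i),\qquad\Gamma_k:=U_k-\min(f_k+g).
\]
The gap $\Gamma_k$ is nonincreasing and satisfies $\Gamma_k\ge U_k-s_*$ and $\Gamma_0\le R$. The sets
\[
K_k(\gamma):=\{(x,t)\in\HH\times\RR:\ g(x)\le t\le U_k-f_k(x)-\gamma\}
\]
are bounded, closed and convex, and they decrease with $k$ and $\gamma$.

The method works in stages $j=0,1,\dots$. Stage $j$ uses $\delta=2^{-j}R$ and $\tau=\tau_j:=\delta/18$, and it starts at an index $k_j$ with $\Gamma_{k_j}\le\delta$. By the optimality condition for $f_{k_j}+g$, some convex combination $\bar\ell$ of the linearizations satisfies $\min(\bar\ell+g)=\min(f_{k_j}+g)$. Its slope $\bar u$ has norm at most $1$. Every $(x,t)\in K_{k_j}(0)$ satisfies
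\[
x\in M(\bar u,\delta),\qquad U_{k_j}-\delta\le\bar\ell(x)+t\le U_{k_j}.
\]
Choose an affine subspace $Y'$ of dimension at most $n$ such that $M(\bar u,\delta)$ lies within $\sqrt n\,\delta$ of $Y'$. Then $K_{k_j}(0)$ lies within $3\sqrt n\,\delta=54\sqrt n\,\tau$ of
\[
Y:=\{(y,U_{k_j}-\bar\ell(y)):y\in Y'\}.
\]
We use this $Y$ and this $\tau$ in the definitions of $W$ and $b$ throughout the stage. While $\Gamma_k>\delta/2$, the set $K_k(\delta/4)$ is nonempty, and the method puts
\[
(x^{k+1},t^{k+1}):=b\bigl(K_k(\delta/4)\bigr)
\]
and calls $f$ at $x^{k+1}$.

Since $U_{k+1}\le f(x^{k+1})+t^{k+1}$, every $(x,t)\in K_{k+1}(\delta/4)$ satisfies
\[
\la u^{k+1},x-x^{k+1}\ra+t-t^{k+1}\le-\delta/4 .
\]
The normal $(u^{k+1},1)$ has norm at most $\sqrt2$, and $\delta/(4\sqrt2)>3\tau$. By Lemma~\ref{cut}, each call multiplies $W(K_k(\delta/4))$ by at most $3/4$. Lemma~\ref{cover} bounds $W$ from below on nonempty sets, so the stage ends after a finite number $N_j$ of calls.

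Put $h_j:=\log\mathcal N(K_{k_j}(0),224\sqrt n\,\tau_j)\ge0$. The set $K_0(0)$ lies within $\sqrt2R$ of $(x^0,g(x^0))$, so $h_0=0$. We claim that
\begin{equation}\label{amort}
h_{j+1}\le h_j+Cn-N_j\log(4/3).
\end{equation}
If $N_j=0$, this follows from Lemma~\ref{cover} applied to $K_{k_j}(0)$. Otherwise, let $k=k_{j+1}-1$, let $\bar x$ minimize $f_k+g$, and put $\bar z:=(\bar x,g(\bar x))$. Since $\Gamma_k>\delta/2$, convexity gives
\[
\tfrac12\bigl(K_k(0)+\bar z\bigr)\subseteq K_k(\delta/4).
\]
As $K_{k_{j+1}}(0)\subseteq K_k(0)$ and $224\tau_{j+1}=2\cdot56\tau_j$, we get
\begin{align*}
h_{j+1}&\le\log\mathcal N(K_k(\delta/4),56\sqrt n\,\tau_j)\le\log W(K_k(\delta/4))+Cn\\
&\le\log W(K_{k_j}(0))-(N_j-1)\log(4/3)+Cn .
\end{align*}
The upper bound in Lemma~\ref{cover} now proves \eqref{amort}. Summing \eqref{amort} over the first $\lceil\log_2(R/\eps)\rceil$ stages bounds their total number of calls by $Cn\lceil\log_2(R/\eps)\rceil$. After these stages $\Gamma_k\le\eps$, so the best point found is an $\eps$-solution.
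\end{proof}

\subsection{Lower bound}
The following lemma is a version of the bound for a cube in \cite{NY,BGP}, with the string guessing argument of \cite{BGP}. We include a proof because we need queries anywhere in $\RR^m$.

\begin{lemma}\label{cube}
Let $m,\nu\ge1$ be integers. There is a random convex $1$-Lipschitz function $\phi:\RR^m\to[0,\infty)$, together with a selection of its subgradients, such that:

\noindent{\bf(a)} $\phi$ vanishes at some point of $[-1,1]^m$.

\noindent{\bf(b)} If $N<m\nu/2$, then for any randomized method, with probability at least $1/2$, all of the first $N+1$ query points satisfy $\phi>9^{-\nu}$.
\end{lemma}
\begin{proof}
Let $b_{i,d}$, for $1\le i\le m$ and $1\le d\le\nu$, be independent uniform signs. We call $d$ the depth. Define
\[
c_{i,d}:=\sum_{l\le d}b_{i,l}3^{-l},\qquad\psi_{i,d}(y):=3^{1-d}\bigl(|y_i-c_{i,d}|-\tfrac583^{-d}\bigr),\qquad\phi:=\max\bigl\{0,\max_{i,d}\psi_{i,d}\bigr\},
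\]
with $c_{i,0}=0$. Item {\bf(a)} holds at $y=(c_{i,\nu})_i$. With $\lambda_d:=\frac989^{-d}$, the triangle inequality gives
\begin{equation}\label{dominate}
\psi_{i,d}(y)\le\lambda_d+3^{1-d}|y_i-c_{i,d-1}|,\qquad\psi_{i,d+1}(y)-\lambda_d\le\tfrac13\bigl(\psi_{i,d}(y)-\lambda_d\bigr).
\end{equation}
By induction, $\psi_{i,d'}\le\max\{\psi_{i,d},\lambda_d\}$ for $d'>d$.

For a query $y$, order the pairs $(i,d)$ by increasing $d$, then by decreasing $|y_i-c_{i,d-1}|$, and then by $i$. If $\phi(y)>0$, return the gradient of the first piece $\psi_{i,d}$ that attains the maximum. Otherwise return $0$.

For the analysis, let each query disclose the signs not yet disclosed, in this order, until the first {\em miss}. A miss is a sign $b_{i,d}\ne{\rm sign}(y_i-c_{i,d-1})$, where ${\rm sign}\,0:=1$. At a miss the first inequality in \eqref{dominate} is an equality. Hence $\phi(y)\ge\lambda_d>9^{-\nu}$, and $\psi_{i,d}(y)$ is at least as large as every undisclosed piece of depth $d$. Every deeper piece is at most as large as some disclosed piece of depth $d$. So the answer depends only on disclosed signs. If no miss occurs, all signs are disclosed.

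It follows that the newly disclosed signs are misses independently, each with probability $1/2$. If one of the first $N+1$ queries has $\phi\le9^{-\nu}$, then all $m\nu$ signs have been disclosed with at most $N$ misses. Since $N<m\nu/2$, this has probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $m\ge1$ be an integer with $m-1<D(L')$. It suffices to show that at least $\frac m9\log(1/\eps)$ calls are needed for all small $\eps$.

Put $\kappa:=(L-L')/2$ and $A:=4m(m+1)/\kappa$. By Theorem~\ref{geom}(b), some $M(u,\delta)$ with $\|u\|\le L'$ is not $(m-1,A\delta)$-thin. Take $p_0,\dots,p_m\in M(u,\delta)$ from Lemma~\ref{simplex}, and identify $E:={\rm span}\{p_i-p_0\}$ isometrically with $\RR^m$. The function
\[
\omega(y):=\inf\{g_u(x):{\bf P}_E(x-p_0)=y\},\qquad y\in E,
\]
is convex and nonnegative. It is at most $\delta$ on the simplex with vertices $p_i-p_0$, $0\le i\le m$. Since $\|q_i\|\le2/(A\delta)$, this simplex contains the ball of radius $A\delta/(2m(m+1))=2\delta/\kappa$ about its barycenter. On the concentric open ball of half this radius, all subgradients of $\omega$ therefore have norm at most $\kappa$.

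By Fact~\ref{facts}(b), there are $y_0$, $\|w\|\le\kappa$ and $B>0$ such that
\[
\tilde\omega(z):=\omega(y_0+z)-\omega(y_0)-\la w,z\ra
\]
is nonnegative on $E$ and at most $B\|z\|^2$ near $0$. Put $z(x):={\bf P}_E(x-p_0)-y_0$, and let $\ell$ be the affine function defined by
\[
g+\ell=g_u-\omega(y_0)-\la w,z(\cdot)\ra .
\]
Its slope is $u-w$, and the infimum of $g+\ell$ over $\{x:z(x)=z\}$ is $\tilde\omega(z)$.

For small $\eps$, put $a:=\sqrt{\eps/(Bm)}$ and $\nu:=\lfloor\log_9(\kappa a/(2\eps))\rfloor$. With $\phi$ from Lemma~\ref{cube}, define
\[
f(x):=\ell(x)+\max\{\kappa a\,\phi(z(x)/a),\,\gamma\}.
\]
This function is convex, with Lipschitz constant at most $L'+2\kappa=L$. The optimal value depends continuously on $\gamma$. It is at most $Bma^2=\eps$ for $\gamma=0$, by Lemma~\ref{cube}(a), and it is at least $\eps$ for $\gamma=\eps$. For each realization of $\phi$, choose $\gamma\in[0,\eps]$ so that $s_*=\eps$. Knowledge of $s_*$ then carries no information about $\phi$.

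Since $g+\ell\ge0$, every $\eps$-solution satisfies $\phi(z(x)/a)\le2\eps/(\kappa a)\le9^{-\nu}$. At a query with $\phi(z(x)/a)>9^{-\nu}$ the constant $\gamma$ is inactive, so the answer for $f$ can be computed from the answer for $\phi$. Regard the output of the method as one more query. By Lemma~\ref{cube}(b), a method with fewer than $m\nu/2$ calls fails with probability at least $1/2$ for some $f$ in this family. Finally,
\[
\frac{m\nu}2=\frac m{4\log9}\log\frac1\eps-\mathcal O(1),
\]
and $4\log9<9$.
\end{proof}

\subsection{Examples}
If $g$ is the indicator function of a bounded closed convex set, then $\Sigma(L)$ is that set, and Theorem~\ref{main} recovers the classical order $d\log(1/\eps)$.

Now let $g_0$ be a regularizer that is proper, lower semicontinuous, convex, nonnegative and positively homogeneous. Let $g$ be its restriction to a closed ball of positive radius centered at $0$. A subgradient of $g$ at $x$ has the form $w+\mu x$, with $w\in\partial g_0(x)$ and $\mu\ge0$. Since $\la w,x\ra\ge0$, we have $\|w\|\le\|w+\mu x\|$. Thus $\Sigma(L)$ is the intersection of the ball with the corresponding cone for $g_0$, and $D(L)$ can be computed from $g_0$. Below, $\lambda>0$.

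\medskip
\noindent{\em Sparsity in a dictionary.} Let $g_0(x)=\lambda\inf\{\|a\|_1:Ta=x\}$, where $T:\ell_2\to\HH$ is bounded and linear. If $w\in\partial g_0(x)$ and $a$ attains the infimum, then $|(T^*w)_i|=\lambda$ on the support of $a$. So $\Sigma(L)$ lies in countably many subspaces of dimension at most $\|T\|^2L^2/\lambda^2$, and $D(L)\le\|T\|^2L^2/\lambda^2$.

\medskip
\noindent{\em Low rank.} Let $g_0$ be $\lambda$ times the nuclear norm on $p\times q$ matrices. The least norm of a subgradient at a matrix of rank $k$ is $\lambda\sqrt k$. Hence $D(L)=k(p+q-k)$ with $k=\min\{p,q,\lfloor L^2/\lambda^2\rfloor\}$. For Hilbert--Schmidt operators on an infinite-dimensional space, $D(\lambda)=\infty$, and no linear rate is possible when $L>\lambda$.

\medskip
\noindent{\em Total variation.} On $\ell_2(\ZZ^d)$, let $g_0(x)=\lambda\sum_{i\in\ZZ^d}\sum_{k=1}^d|x_i-x_{i+e_k}|$, where $e_1,\dots,e_d$ are the unit vectors.

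\begin{corollary}
For total variation restricted to a ball centered at $0$, we have $N(L,\eps)=\mathcal O(\log(1/\eps))$ for every $L$ if and only if $d\ge3$.
\end{corollary}
\begin{proof}
Let $d\ge3$, and let $w\in\partial g_0(x)$ with $\|w\|\le L$. For $t>0$ the set $A:=\{i:x_i>t\}$ is finite. Denote its edge boundary by $\partial A$. For small $\beta>0$ we have $g_0(x-\beta{\bf 1}_A)=g_0(x)-\beta\lambda|\partial A|$, and hence
\[
\lambda|\partial A|\le\la w,{\bf 1}_A\ra\le L|A|^{1/2}.
\]
The Loomis--Whitney inequality \cite{LW} gives $|\partial A|\ge2d|A|^{(d-1)/d}$. Therefore $|A|\le(L/(2d\lambda))^{2d/(d-2)}$. Letting $t\to0$ and arguing likewise for $-x$, we bound the size of the support of $x$. It follows that $D(L)\le2(L/(2d\lambda))^{2d/(d-2)}$.

Let $d\le2$. Fix a compactly supported Lipschitz map $\zeta:\RR^d\to[-1,1]^d$ such that $\zeta_k(y)={\rm sign}\,y_k$ whenever $1\le|y_k|=\|y\|_\infty\le2$. For $m\ge1$, define $w$ by
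\[
\la w,x\ra=\lambda\sum_{i,k}\zeta_k\bigl((i+e_k/2)/m\bigr)\,(x_i-x_{i+e_k}).
\]
Then $\la w,x\ra\le g_0(x)$ for all $x$. Equality holds if $x_i=\varphi(\|i\|_\infty)$, where $\varphi$ is nonincreasing, constant on $\{0,\dots,m\}$ and zero from $2m$ on. So $w$ is a subgradient at every point of an $m$-dimensional cone. The vector $w$ has $\mathcal O(m^d)$ nonzero entries, each of size $\mathcal O(\lambda/m)$, so $\|w\|\le C\lambda$ for all $m$. Hence $D(C\lambda)=\infty$. Theorem~\ref{main}(c) completes the proof.
\end{proof}

\section{Final Remarks}\label{s:final}
For a convex function $g$ with bounded domain, we have shown that the Hausdorff dimension of the set of candidate solutions decides whether Lipschitz convex losses can be minimized at a linear rate. Some change in the Lipschitz constant is unavoidable in such a statement. If $g$ is $\lambda\|\cdot\|$ restricted to an infinite-dimensional ball centered at $0$, then $D(\lambda)=\infty$, although $0$ solves every problem with $L=\lambda$.

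The results are complexity statements. The absolute constants are large, and we do not claim that the method of Theorem~\ref{main}(a) is computationally efficient. {\bf VMS Method} uses only elementary operations, but its bound is cubic in the dimension, and without the optimal value we lose a logarithm. We do not know whether either loss is necessary when $g$ is available only through its proximal operator and its values. It would also be interesting to know whether the same criterion applies to monotone inclusions, with $\partial g$ replaced by a maximally monotone operator.

\end{document}
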